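# Partial Communication Provably Harms Multi-Agent Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a reinforcement learning agent be harmed by correct samples from its neighbors? We study optimistic $Q$-learning in which agents pass transition samples up to $\gamma$ hops and update on every sample they receive. With no communication, or with communication across the whole network, regret over $K$ episodes is $\tilde{\mathcal O}(\sqrt K)$. We show that on every connected network, every intermediate value of $\gamma$ gives linear worst-case regret. This happens in a deterministic three-state problem with fixed initial states, and it disproves the bound of Lidard, Madhushani and Leonard. We then determine how much can be recovered by tuning. No common choice of count-based step sizes and bonuses beats $K^{2/3}$. If each agent runs $J$ step-size sequences in parallel with monotone value estimates, the optimal regret exponent is exactly $1/(2-2^{-J})$. Thus about $\log_2\log K$ step sizes are necessary and sufficient to recover the rate of an isolated agent.

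## I. Introduction and Related Work

Cooperative multi-agent reinforcement learning (MARL) starts from the expectation that shared experience speeds up learning. The usual benchmark is single-agent $Q$-learning with a Hoeffding bonus, whose regret is $\tilde{\mathcal O}(\sqrt{H^4SAT})$ [2]. Here $S$ and $A$ count states and actions, and $T=HK$ counts the steps in $K$ episodes of length $H$. A group of $M$ isolated agents pays $M$ times this amount.

Lidard, Madhushani and Leonard [1] place the agents on a graph $G$ and let each sample travel $\gamma$ hops. Each agent applies the update of [2] to every sample it hears. They state a group regret of $\tilde{\mathcal O}(\sqrt{MH^4SAT})$. Their proof carries a further factor $\sqrt{\bar\chi(G_\gamma)}$, where $\bar\chi(G_\gamma)$ is the clique covering number of the power graph. This bound interpolates between isolation ($\gamma=0$) and full sharing ($\gamma$ equal to the diameter $D(G)$). We ask whether the algorithm interpolates too. When neighborhoods overlap without coinciding, is an agent at least as well off as it would be alone? If not, what is the best that other step sizes and bonuses can do?

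Concurrent $Q$-learning [3], [4] and federated $Q$-learning [5], [6] achieve a $\sqrt M$ dependence, in the best cases with optimal dependence on $H$. In these works all agents act from one synchronized table. Dann et al. [7] show that model-based algorithms benefit from side observations. Such algorithms recompute their targets, so the effect studied here does not arise.

Among negative results, Salgia and Chi [8] bound from below the communication that federated $Q$-learning needs for a speedup. Liu et al. [9] observe that extra communication rounds can increase bandit regret through duplicated exploration. Ostrovski et al. [10] find empirically that deep $Q$-learning performs poorly on another learner's data. We know of no earlier result in which sharing samples worsens the regret exponent of $Q$-learning.

Our proofs use the weight calculus of [2] and the "hot stove" effect of Denrell and March [11], in which a learner abandons a noisy action after bad luck. Our upper bound borrows its grid of time scales from batched bandits [12], [13], where the same exponents occur. Our agents are not batched, and the lower bound has a different cause.

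We make two contributions, each valid for every connected $G$ and every $0<\gamma<D(G)$.

1. The algorithm of [1] has linear worst-case regret, whatever its bonus constants (Theorem 1).
2. With $J$ step-size sequences and monotone value estimates, the best possible regret is $\tilde\Theta(S^{1-\theta_J}K^{\theta_J})$ for two actions and fixed $M$, $H$ and $J$, where $\theta_J=1/(2-2^{-J})$ (Theorem 2). The lower bound $K^{2/3}$ for $J=1$ also holds for the value update of [1] (Theorem 3).

## II. Mathematical Preliminaries

The $M$ agents interact with independent copies of one episodic Markov decision process (MDP) with horizon $H\ge3$ and transition kernels $\mathbb P_h$. Rewards lie in $[0,1]$ and have means $r_h(x,a)$. Among our constructions, only Lemma 3 uses random rewards. An *instance* is an MDP together with initial states $x_{m,1}^k$, chosen before learning begins. The initial states are *fixed* if they do not depend on $k$. If agent $m$ follows policy $\pi_{m,k}$ in episode $k$, then

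$$\mathrm{Regret}_m(K)=\sum_{k=1}^K (V_1^*-V_1^{\pi_{m,k}})(x_{m,1}^k),\qquad \mathrm{Regret}_G(K)=\sum_{m=1}^M\mathrm{Regret}_m(K).$$

The graph $G$ is connected. Agent $m$ *hears* every agent within distance $\gamma$, including itself, and $G_\gamma$ joins agents that hear each other. If $0<\gamma<D(G)$, there are agents $v,u,w$ such that

$$u\text{ hears both }v\text{ and }w,\qquad v\text{ does not hear }w. \tag{1}$$

Indeed, take $v$ and $w$ at distance $\gamma+1$, and let $u$ follow $v$ on a shortest path to $w$.

An instance is *simple* if it has two actions and three states $o,s,y$, where $o$ is absorbing and always pays $1$. An agent that starts at $o$ is *idle*. It incurs no regret and produces no samples at $s$ or $y$. In our constructions, agents not mentioned are idle.

## III. MARL with Partial Communication

### A. Algorithm

In [1], the samples of one episode are available to all $\gamma$-hop neighbors in the next. We therefore process samples between episodes. We allow $J$ running averages, called *tracks*, for each table entry.

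> **Algorithm 1** (Message-passing $Q$-learning, agent $m$)
>
> **Input:** caps $U_h$, step sizes $\alpha_{j,h,t}\in[0,1]$, bonuses $b_{j,h,t}\ge0$.
>
> Set $Q^{(j)}_h\equiv V_h\equiv U_h$ for $j\in[J]$, $h\in[H]$, and $V_{H+1}\equiv0$. Write $Q_h=\min_jQ_h^{(j)}$.
>
> In each episode:
> 1. Act greedily with respect to $Q$, breaking ties toward the lowest-numbered action.
> 2. Then, for $h=1,\dots,H$ in this order, process each step-$h$ sample $(x,a,r,x')$ heard in this episode, in order of sender. If it is the $t$-th sample of $(h,x,a)$ heard so far, set for every $j$
> $$Q_h^{(j)}(x,a)\leftarrow(1-\alpha_{j,h,t})Q_h^{(j)}(x,a)+\alpha_{j,h,t}\,[r+V_{h+1}(x')+b_{j,h,t}].$$
> After the step-$h$ samples, refresh $V_h$ at every state.

We consider two ways to refresh values.

- *Original clipping*, as in [1], [2]: $U_h=H$ and $V_h(x)\leftarrow H\wedge\max_aQ_h(x,a)$.
- *Monotone clipping*, in the style of [4]: $U_h=H-h+1$ and $V_h(x)\leftarrow V_h(x)\wedge\max_aQ_h(x,a)$.

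The algorithm of [1] has $J=1$, original clipping, and the *harmonic* step size $\alpha_t=(H+1)/(H+t)$. Its bonus is $c\sqrt{H^3\iota/(|\mathcal C(m)|t)}$, where $\mathcal C(m)$ is the clique of agent $m$ and $\iota=\log(SATM/p)$.

Let $Q^k_{m,h}$ and $V^k_{m,h}$ be the tables at the start of episode $k$, and put $\phi^k_{m,h}=V^k_{m,h}-V_h^*$. Under either rule, $0\le V^k_{m,h}(x)\le H\wedge\max_aQ^k_{m,h}(x,a)$.

**Definition 1** (Targets and weights). Fix an agent, an entry $(h,x,a)$ and a track. If the $i$-th sample comes from episode $k_i$, its *target* is $Y_i=r_i+V_{m,h+1}^{k_i}(x_i')$. After $t$ samples the track equals

$$\alpha_t^0U_h+\sum_{i=1}^t\alpha_t^i(Y_i+b_i),\qquad \alpha_t^0=\prod_{l=1}^t(1-\alpha_l),\quad \alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l). \tag{2}$$

The weights are nonnegative and sum to one. Hence a track never falls below the smallest of its initial value and its targets. By induction, $Q\ge Q^*$ and $V\ge V^*$ wherever all subsequent rewards and transitions are deterministic.

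### B. Regret with identical tables

We first record what happens when agents that share samples also hold the same table.

**Lemma 1** (Harmonic weights). *For the harmonic step size, let $g_t=\sum_{i\le t}\alpha_t^i/\sqrt i$. For $t,i\ge1$,*

$$\alpha_t^0=0,\qquad \sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad \sum_{t\ge i}\alpha_t^i=1+\frac1H,\qquad \frac1{\sqrt t}\le g_t\le\frac{8}{7\sqrt t}.$$

*Proof.* The first identity holds because $\alpha_1=1$. The rest, apart from the constant $8/7$, is Lemma 4.1 of [2]. For that constant, $g_1=1$. By induction and $\sqrt{t(t-1)}\le t-\frac12$,

$$\sqrt t\,g_t=\sqrt t\,(1-\alpha_t)g_{t-1}+\alpha_t\le\frac{\frac87(t-\frac12)+H+1}{H+t}\le\frac87,$$

where the last step uses $H\ge3$. ∎

**Lemma 2** (From recursion to regret). *Consider a set of $n$ agents, and let $\sum$ range over these agents and $k\in[K]$. Let $Z_{m,h}^k$ denote either $\phi^k_{m,h+1}(x^k_{m,h+1})$ or its conditional mean $\mathbb P_h\phi^k_{m,h+1}(x^k_{m,h},a^k_{m,h})$. Let $\mathcal E\ge0$. Suppose that with probability at least $1-1/K$, these agents have $\phi\ge0$ throughout and, for every $h$,*

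$$\sum\big[V^k_{m,h}(x^k_{m,h})-Q_h^*(x^k_{m,h},a^k_{m,h})\big]\le\Big(1+\frac1H\Big)\sum Z^k_{m,h}+\mathcal E. \tag{3}$$

*Then their total expected regret is at most $3H\mathcal E+10nH^2$.*

*Proof.* Let $\Phi_h=\mathbb E\sum\phi^k_{m,h}(x^k_{m,h})$ and $\Gamma_h=\mathbb E\sum[V_h^*(x^k_{m,h})-Q_h^*(x^k_{m,h},a^k_{m,h})]\ge0$. The expected regret is $\sum_h\Gamma_h$. Outside the good event, (3) fails by at most $3nHK$, so

$$\Phi_h+\Gamma_h\le(1+1/H)\Phi_{h+1}+\mathcal E+3nH.$$

Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$, using $\Phi_{H+1}=0$ and $\Phi_1\ge-nH$. ∎

Put $\Lambda=\log(2JSAHMK)$. The next result is a version of the concurrent bounds in [3], [5], included for comparison.

**Proposition 1** (Sharing within cliques). *Partition $G_\gamma$ into $\bar\chi$ cliques, and let agents discard all samples from outside their own clique. Take $J=1$, the harmonic step size, $b_t=\sqrt{2H^3\Lambda/t}$, and either clipping rule. Then*

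$$\mathbb E\,\mathrm{Regret}_G(K)=\mathcal O\big(\sqrt{\bar\chi MH^4SAT\Lambda}+MH^3SA\Lambda\big).$$

*If $\gamma=0$ or $\gamma\ge D(G)$, no sample needs to be discarded.*

*Proof.* The $n$ members of a clique have identical tables. Apply the Azuma–Hoeffding inequality to $\sum_i\alpha_t^i[r_i+V^*_{h+1}(x_i')-Q_h^*(x,a)]$. With probability at least $1-1/K$, this sum is at most $b_t$ in absolute value for all entries and counts. Then (2) and induction give $\phi\ge0$ and, at count $t\ge1$,

$$(Q_h-Q_h^*)(x,a)\le\sum_{i\le t}\alpha_t^i\,\phi^{k_i}_{h+1}(x_i')+3b_t.$$

The visit that produces sample $\nu$ of an entry is made at a count in $[\nu-n,\nu-1]$. Bound the terms of the first $n$ visits on the left of (3) by $H$, and sum the display over the other visits. Since $\alpha_t^i$ decreases in $t$, sample $i$ receives total weight at most $n\alpha_i+1+1/H$. Also $\sum_{i\le MK}\alpha_i\le(H+1)\Lambda$. Thus (3) holds with $\mathcal E=\mathcal O(\sqrt{nH^3SAK\Lambda}+nH^2SA\Lambda)$. Apply Lemma 2 and sum over cliques using Cauchy–Schwarz. ∎

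### C. Linear regret with overlapping neighborhoods

An agent $u$ may avoid a bad action because of evidence that its neighbor $v$ never hears. Then $v$ remains optimistic about that action. Every sample that $u$ supplies on the way to it writes this optimism into $v$'s table and lowers $v$'s step size. When $v$ finally discovers the error, it corrects the earlier entries very slowly.

**Theorem 1** (Linear regret with fixed initial states). *Let $0<\gamma<D(G)$. Fix $H\ge3$, $p\in(0,1)$ and $c_1,\dots,c_M>0$. Run Algorithm 1 with $J=1$, the harmonic step size, and bonus $c_m\sqrt{\iota/t}$ for agent $m$. There is $c>0$, independent of $K$, such that for every large $K$ some deterministic simple instance with fixed initial states has*

$$\mathrm{Regret}_G(K)\ge\begin{cases}cK&\text{under original clipping},\\ cK^{1-1/(2H-3)}&\text{under monotone clipping}.\end{cases}$$

*Proof.* Write $B_m=c_m\sqrt\iota$, so that $B_m\to\infty$ and $B_m=o(\sqrt K)$. We choose an agent $v$ and $f\in\{1,2\}$ *feeders*.

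- If all $c_m$ are equal, take $v,u,w$ as in (1). The feeders are $u$ and $w$, and $\lambda=6/5$.
- Otherwise, by connectedness, there are adjacent $v,u$ with $c_v>c_u$. The only feeder is $u$, and $\lambda=\sqrt{c_v/c_u}$.

Set $\delta=(\lambda-1)/(\lambda+1)$ and $\varepsilon=20HB_v/\sqrt K$. For large $K$, $\varepsilon\le\delta/2$. Every action pays $1$ and leaves the state unchanged, with the following exceptions.

| Step and state | Action 1 | Action 2 |
|---|---|---|
| $(1,s)$ | pays $1-\varepsilon$, stays at $s$ | pays $1$, moves to $y$ |
| $(H,y)$ | pays $1-\delta$ | pays $0$ |

Agent $v$ always starts at $s$, and the feeders always start at $y$. Each play of action 2 at $(1,s)$ costs at least $\delta-\varepsilon\ge\delta/2$.

*Step 1: $v$ first tries action 2 after a linear number of episodes.* Let $n_0$ be the number of episodes before this happens. Until then the estimate of action 2 is $H$.

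Suppose $n_0\ge N:=\lfloor K/2\rfloor$. For $k\le N$ let $\zeta_h^k=(Q^k_{v,h}-Q_h^*)(s,a^k_{v,h})\ge0$, and put $\zeta^k_{H+1}=0$. Both actions are optimal at $(h,s)$ for $h\ge2$, so $\phi^k_{v,h}(s)\le\zeta_h^k$ there. Only $v$ visits $s$, so each action is played at most once at each count. Then (2) and Lemma 1 give

$$\sum_{k\le N}\zeta_h^k\le2H+4B_v\sqrt N+\Big(1+\frac1H\Big)\sum_{k\le N}\zeta_{h+1}^k.$$

Iterating, $\sum_{k\le N}\zeta_1^k\le eH(2H+4B_v\sqrt N)\le12HB_v\sqrt N$ for large $K$. Choosing action 1 requires $\zeta_1^k\ge\varepsilon$, so $\varepsilon\le12HB_v/\sqrt N$. This is false for large $K$. Hence $n_0<K/2$.

When $v$ switches, its estimate of action 1 is below $H$ and at least $H-\varepsilon+B_v/\sqrt{n_0}$. Therefore

$$K/(400H^2)<n_0<K/2. \tag{4}$$

*Step 2: until then, $v$ overvalues $y$.* Consider any time up to the end of episode $n_0$. Let $n$ be the number of times $u$ has played action 2 at $(H,y)$. The only feeder that $v$ hears is $u$. Thus $v$'s estimate of this action is $U_H$ if $n=0$, and $B_vg_n$ otherwise.

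We claim that $B_vg_n\ge1+\delta$. This is clear if $1\le n\le B_v^2/4$, so we may assume that $n$ is large. If there are two feeders, they have the same bonus and hear the same samples at $y$, so they act identically. In either case, $u$'s count was $f(n-1)$ when it made its $n$-th play. That play was greedy, so $B_ug_{f(n-1)}\ge1-\delta$. By Lemma 1 and $g_n\ge(1-\alpha_n)g_{n-1}$,

$$\frac{B_vg_n}{B_ug_{f(n-1)}}\ge\begin{cases}\frac78\sqrt{2(n-1)/n}&\text{if }f=2,\\ (c_v/c_u)(1-\alpha_n)&\text{if }f=1.\end{cases}$$

For large $n$ both expressions exceed $\lambda$. Since $\lambda(1-\delta)=1+\delta$, the claim follows.

Let $\eta=\delta$ under original clipping and $\eta=0$ under monotone clipping. We have shown that $V_{v,H}(y)\ge1+\eta$ through episode $n_0$. Note that $U_h\ge H-h+1+\eta$ for $h\ge2$. Backward induction using (2) gives, throughout the same period,

$$Q_{v,h}(y,a),\ V_{v,h}(y)\ \ge\ H-h+1+\eta\qquad(2\le h<H,\ a=1,2). \tag{5}$$

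*Step 3: the correction is slow.* For each $2\le h<H$, some action $a_h$ at $(h,y)$ has count at least $n_0/2$ in $v$'s table after episode $n_0$. In the next $W\le K/2$ episodes, $v$ hears at most $2W$ more samples of it. By (4), their total weight is at most

$$\bar\omega:=4(H+1)W/n_0\le1600H^2(H+1)W/K.$$

Let $\kappa_h=\max_{k\le n_0+W}\,(H-h+1+\eta-V^k_{v,h}(y))_+$. Then $\kappa_H\le2$. Applying (5) to $a_h$ gives $\kappa_h\le\bar\omega\,\kappa_{h+1}$, so $\kappa_2\le2\bar\omega^{H-2}$. During these $W$ episodes, once $v$ has tried action 2 at $(1,s)$, its estimate is therefore at least

$$H+\eta-2\bar\omega^{H-2}+B_v/\sqrt W. \tag{6}$$

Take $W=\lfloor c'K\rfloor$ under original clipping and $W=\lfloor c'K^{(2H-4)/(2H-3)}\rfloor$ under monotone clipping. For a small constant $c'$, (6) is at least $H$. The estimate of action 1 stays below $H$ while that action is not played. So $v$ plays action 2 in all $W$ episodes and loses at least $\delta W/2$. ∎

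**Remark 1** (Comparison with the bound in [1]). Taking $c_m=c\sqrt{H^3/|\mathcal C(m)|}$ disproves Theorem 1 of [1] for every value of its constant, with or without the factor $\sqrt{\bar\chi(G_\gamma)}$. Lemma 4 of [1] imports the cancellation in our Lemma 2 from the single-agent analysis. That cancellation needs every sampled next state to be one where an agent holding the same table goes on to act. A neighbor with different information does not meet this condition. Proposition 1 shows that the bound with $\bar\chi$ can be attained, in expectation and up to lower-order terms, by discarding samples from outside the clique.

### D. The optimal exponent over all step sizes and bonuses

A *tuning* is any choice of the numbers $\alpha_{j,h,t}\in[0,1]$ and $b_{j,h,t}\ge0$, common to all agents. It may depend on $K,S,A,H,G$ and $\gamma$. We assume no monotonicity in $t$, and we do not assume that the bonuses give valid confidence bounds.

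Fix a tuning and a clipping rule. Let $R$ be the supremum of the expected group regret over simple instances with $K$ episodes. Then $R\ge1$, since the first action taken may pay $0$ when the other pays $1$.

**Definition 2** (Responsiveness, noise and margin). Let $\alpha_{j,t}^i$ be the weights (2) of track $j$ at step $h=2$. Define

$$\omega_j(N,t)=1-\prod_{i=N+1}^t(1-\alpha_{j,2,i}),\qquad \sigma_j(t)^2=\sum_{i=1}^t(\alpha_{j,t}^i)^2,\qquad \beta_j(t)=\frac{\alpha_{j,t}^0}2+\sum_{i=1}^t\alpha_{j,t}^i\,b_{j,2,i}.$$

We omit $j$ when $J=1$. The number $\omega_j(N,t)$ is the weight at count $t$ of the samples after the $N$-th. It cannot increase when $[N,t]$ is replaced by a subinterval. By Cauchy–Schwarz,

$$\omega_j(N,t)\le\sigma_j(t)\sqrt{t-N}. \tag{7}$$

Under monotone clipping, a track whose targets all equal $U_3+\frac12$ has value $U_3+\frac12+\beta_j(t)$.

The next two lemmas make competing demands. Lemma 3 says that a noisy track needs a large margin. Lemma 4 says that in every long interval of counts, some track must respond to new samples while having a small margin.

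**Lemma 3** (Cost of noise).

*(a) Under monotone clipping, $\sigma_j(t)\le\max\{16\beta_j(t),\,256R/K\}$ for all $j$ and all $t\le K/3$.*

*(b) Under original clipping with $J=1$, if $R<K/256$, then some $t\le K/3$ satisfies $\sigma(t)\le256R/K$ and $t\ge(K/(256R))^2$.*

*Proof.* One agent starts at $y$ in every episode. At $(2,y)$, action 1 pays $\frac12$ and stays at $y$. On its $i$-th play, action 2 pays $\frac12+\Delta+\xi_i/4$ and moves to $s$. Here $0<\Delta\le\frac18$, and the $\xi_i$ are independent uniform signs drawn in advance. All other actions pay $1$ and keep the state.

Let $X=\sum_{i\le t}\alpha_{j,t}^i\xi_i$ and $\sigma=\sigma_j(t)$. Then $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4\le3\sigma^4$. Symmetry and the Paley–Zygmund inequality give

$$\Pr(X\le-\sigma/2)\ge3/32. \tag{8}$$

(a) Suppose $\sigma>16\beta_j(t)$, and take $\Delta=\sigma/16$. We always have $V_3(y)=V_3(s)=U_3$, so the estimate of action 1 is always at least $U_3+\frac12$. On the event in (8), track $j$ of action 2 after $t$ plays is at most

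$$U_3+\tfrac12+\beta_j(t)+\Delta-\sigma/8<U_3+\tfrac12.$$

On this event action 2 is played at most $t$ times. Hence $R\ge\frac3{32}\cdot\frac\sigma{16}\cdot\frac{2K}3=\sigma K/256$.

(b) Let $q(n)$ be the estimate of action 1 after $n$ plays, which is deterministic and independent of $\Delta$. Choose $t$ to minimize $q$ on $[0,K/3]$, and put $\mu=\omega(0,t)\ge\sigma$. The two actions lead to identical, disjoint continuations. So the estimate of action 2 after $t$ plays is $q(t)+\mu\Delta+X/4$.

Take $\Delta=\sigma/(8\mu)$ if $\mu>0$, and $\Delta=\frac18$ otherwise. On the event in (8), this estimate is at most $q(t)$. Action 2 then cannot be played a $(t+1)$-th time until action 1 has been played more than $K/3$ times. In any case action 1 is played at least $K/3$ times on this event, so $R\ge\Delta K/32$. This excludes $\mu=0$ and gives $\sigma/\mu\le256R/K$. Both claims follow, since $\mu\le1$ and $\mu\le\sigma\sqrt t$. ∎

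**Lemma 4** (Cost of slow response). *Let $0<\gamma<D(G)$. Let $N\ge0$ and $W\ge12R$ be integers with $N+W\le K/3$.*

*(a) Under monotone clipping, there are $j$ and $t\in(N,N+W]$ with $\omega_j(N,t)>\frac12$ and $\beta_j(t)<3R/(2W)$.*

*(b) Under original clipping with $J=1$, we have $\omega(N,N+W)>1/(2H)$.*

*Proof.* Suppose the relevant conclusion fails, and put $\Delta=3R/W\le\frac14$. Make $y$ absorbing. At $(1,s)$, action 1 pays $1$ and moves to $y$, while action 2 pays $(1-\Delta)/2$ and moves to $o$. At $(2,y)$ both actions pay $\frac12$. At $(3,y)$ action 1 pays $1-\Delta$ and action 2 pays $0$. All other rewards are $1$. Then action 1 at $(1,s)$ is suboptimal by $\Delta/2$. Take $v,u,w$ as in (1).

*Phase 1.* In each episode exactly one of $u,w$ starts at $y$. They hear each other, so they have the same tables at $y$. We start $u$ if their greedy action at $(3,y)$ is 1, and $w$ otherwise. The dynamics are deterministic, so this schedule can be fixed in advance. The phase ends when $v$ has heard some action $a^\circ$ at $(2,y)$ exactly $N$ times.

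Agent $u$ is started at most $2N$ times. Each episode of $w$ costs at least $\frac34$, so by the definition of $R$ there are at most $4R/3\le W/9$ of them. At least $2W$ episodes therefore remain.

In this phase $v$ never hears action 2 at $(3,y)$, so $V_{v,3}(y)=U_3$. Its first $N$ targets for $(2,y,a^\circ)$ all equal $U_3+\frac12$.

*Phase 2.* Agent $v$ starts at $s$ for $2W$ episodes. Since the MDP is deterministic, all later targets for $(2,y,a^\circ)$ are at least $U_3+\frac12-\Delta$. While $v$ has moved to $y$ at most $W$ times, the count $t$ of this entry lies in $[N,N+W]$.

In case (a), every such $t$ and every $j$ satisfy $\omega_j(N,t)\le\frac12$ or $\beta_j(t)\ge\Delta/2$. Hence every track is at least

$$U_3+\tfrac12+\beta_j(t)-\Delta\,\omega_j(N,t)\ \ge\ U_3+(1-\Delta)/2.$$

The same lower bound held in Phase 1, so it holds for $V_{v,2}(y)$. The first $W$ targets of action 1 at $(1,s)$ are thus at least $U_2+(1-\Delta)/2$.

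In case (b), the entry is at least $H$ at count $N$, and later targets are nonnegative. So $V_{v,2}(y)\ge H(1-\omega(N,t))\ge H-\frac12$. Again the first $W$ targets of action 1 are at least $U_2+(1-\Delta)/2$.

Every target of action 2 at $(1,s)$ is at most $U_2+(1-\Delta)/2$. By (2), $v$ chooses action 1 whenever the two counts are equal and below $W$. So the count of action 2 cannot exceed that of action 1 before the latter reaches $W$. Action 1 is therefore played at least $W$ times, at a cost of $\Delta W/2=3R/2$. This contradicts the definition of $R$. ∎

We now construct a tuning that meets both demands as well as possible. Recall that $\theta_J=1/(2-2^{-J})$.

**Lemma 5** (A tuning with $J$ time scales). *Use monotone clipping and let $K\ge SA$. Put*

$$\rho=(K/SA)^{\theta_J},\qquad \tau_j=\rho^{\,2-2^{1-j}},\qquad \bar b_j=H\sqrt{\Lambda/\tau_j}\qquad(0\le j\le J+1).$$

*Give track $j\in[J]$ the constant step size $1/\tau_j$, the first bonus $\tau_j\bar b_j$, and all later bonuses $\bar b_j$. Then on every network, whatever policies the other agents follow,*

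$$\mathbb E\,\mathrm{Regret}_m(K)=\mathcal O\big(JH^3\Lambda^{3/2}(SA)^{1-\theta_J}K^{\theta_J}\big).$$

*Proof.* We omit the index $m$. Note that $\tau_0=1$, $\tau_{J+1}=K/SA$ and $\tau_{j+1}/\sqrt{\tau_j}=\rho$. The accumulated bonus in (2) equals $\bar b_j$ at every positive count.

Order all samples by episode, step and sender. Each target $Y_i$ lies in $[0,H]$ and has conditional mean $\bar Y_i=(r_h+\mathbb P_hV_{h+1}^{k_i})(x,a)$. The weights are deterministic and their squares sum to at most $1/\tau_j$. By Azuma–Hoeffding and a union bound, with probability at least $1-1/K$,

$$\Big|\sum_{i\le t}\alpha_{j,t}^i(Y_i-\bar Y_i)\Big|\le\bar b_j$$

for all tracks, entries and counts $t\le MK$. Work on this event. Induction over episodes gives $\phi\ge0$.

Suppose that at least $\tau_j\Lambda$ samples of $(h,x,a)$ come from episodes $k',\dots,k-1$. Older samples and the initial value then have total weight at most $e^{-\Lambda}\le\bar b_j/H$. Since $V^k_{h+1}$ is nonincreasing in $k$,

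$$Q_h^k(x,a)\le(r_h+\mathbb P_hV_{h+1}^{k'})(x,a)+3\bar b_j. \tag{9}$$

Let $k(n)$ be the episode of the agent's *own* $n$-th visit to this entry. The sequence $\psi(n)=\mathbb P_h\phi_{h+1}^{k(n)}(x,a)$ is nonnegative and nonincreasing. Put $n'=\lceil nH/(H+1)\rceil$. Episodes $k(n'),\dots,k(n)-1$ supply at least $n-n'=\lfloor n/(H+1)\rfloor$ samples. Let $j(n)$ be the largest $j\in[J]$ with $\tau_j\Lambda\le n-n'$, or $0$ if there is none. Then

$$V_h^{k(n)}(x)-Q_h^*(x,a)\le\psi(n')+3\bar b_{j(n)}. \tag{10}$$

For $j(n)\ge1$ this follows from (9) and greediness. For $j(n)=0$ it follows from $\bar b_0\ge H$.

For each integer $l$, at most $(1+1/H)l$ indices $n$ have $n'\le l$. Summation by parts therefore gives $\sum_n\psi(n')\le(1+1/H)\sum_n\psi(n)$.

For $j<J$, each entry has at most $4H\tau_{j+1}\Lambda$ visits with $j(n)=j$. Their last terms in (10) total at most $12H^2\Lambda^{3/2}\rho$. At most $K$ visits at step $h$ have $j(n)=J$, and they contribute at most $3K\bar b_J=3H\sqrt\Lambda\,SA\rho$. Thus (3) holds for this one agent with $\mathcal E=15JH^2\Lambda^{3/2}SA\rho$. Lemma 2 completes the proof. ∎

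**Theorem 2** (Optimal regret with $J$ step sizes). *Let $0<\gamma<D(G)$, $H\ge3$, $S\ge3$, $A=2$ and $K\ge2S$. Under monotone clipping, let $\mathcal R_J$ be the infimum over tunings with $J$ tracks of the worst-case expected group regret. There are absolute constants $c,C>0$ such that, for every $J\ge1$,*

$$c\,S^{1-\theta_J}K^{\theta_J}\ \le\ \mathcal R_J\ \le\ C\,MJH^3\Lambda^{3/2}\,S^{1-\theta_J}K^{\theta_J}.$$

*Proof.* The upper bound is Lemma 5. For the lower bound, fix a tuning and first consider simple instances with $K\ge3$ episodes.

Call track $j$ *slow* on $[N,t]$ if $\omega_j(N,t)\le\frac12$. A track that is slow on an interval is slow on every subinterval. We build nested intervals on which more and more tracks are slow.

Let $I=[N,N+W]\subseteq[0,K/3]$ with $W\ge172R$. Take $j$ and $t$ from Lemma 4(a). Track $j$ is not slow on $I$. By Lemma 3(a) and $K\ge3W$,

$$\sigma_j(t)\le\max\{24R/W,\ 256R/K\}\le86R/W.$$

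Put $W'=\lfloor(W/(172R))^2\rfloor\ge W^2/(2^{16}R^2)$. Since $\omega_j(N,t)>\frac12$, (7) gives $t-N>W'$. Hence $I'=[t-W',t]$ lies in $I$. Applying (7) again shows that track $j$ is slow on $I'$. So $I'$ has strictly more slow tracks than $I$.

Start with $I_0=[0,\lfloor K/3\rfloor]$, and repeat this step while the length $W_i$ of $I_i$ is at least $172R$. There are only $J$ tracks, so the process stops at some $i\le J$. The numbers $z_l=W_l/(2^{16}R^2)$ satisfy $z_{l+1}\ge z_l^2$, and at the last step $z_i<1/R\le1$. Therefore $z_0<1$ and $z_0^{2^J}\le z_i<1/R$. Rearranging,

$$R^{\,2-2^{-J}}>2^{-16}\lfloor K/3\rfloor.$$

Thus $R\ge c_0K^{\theta_J}$ for an absolute constant $c_0>0$.

For general $S$, let $L=\lfloor(S-1)/2\rfloor\ge S/4$. The bound just proved holds for every tuning, so we may apply it with $\lfloor K/L\rfloor$ episodes. Run $L$ copies of a nearly worst simple instance one after another, sharing only the state $o$. Since $V_h(o)=U_h$ at all times, the copies do not affect each other. The total regret is at least $\frac12c_0L\lfloor K/L\rfloor^{\theta_J}\ge cS^{1-\theta_J}K^{\theta_J}$. ∎

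**Theorem 3** (Retuning the original algorithm). *Let $0<\gamma<D(G)$ and $J=1$. There is an absolute constant $c>0$ such that the following hold.*

*(a) Under original clipping, every tuning has $R\ge c(K/H)^{2/3}$.*

*(b) Under either clipping rule, every tuning with the harmonic step size has $R\ge cK/H^2$.*

*Proof.* (a) We may assume $R<K/256$. Take $t$ from Lemma 3(b), and put $W=\lfloor(K/(512HR))^2\rfloor\le t$. By (7), $\omega(t-W,t)\le1/(2H)$. Lemma 4(b) then forces $W<12R$. Hence $(K/(512HR))^2<13R$.

(b) Take $N=\lfloor K/4\rfloor$ and $W=\lfloor N/(2H(H+1))\rfloor$. Then $N+W\le K/3$ and $\omega(N,N+W)\le W\alpha_{N+1}\le1/(2H)$. Under either rule, Lemma 4 forces $W<12R$. Together with $R\ge1$, this proves the claim. ∎

**Remark 2** (Number of step sizes). The exponents $\theta_J$ are $2/3,\ 4/7,\ 8/15,\dots$, and $\theta_J-\frac12=1/(2^{J+2}-2)$. Hence $J=\lceil\log_2\log_2K\rceil$ gives regret $\tilde{\mathcal O}(\sqrt K)$. Conversely, for fixed $M$, $S$ and $H$, such regret requires $J\ge(1-o(1))\log_2\log_2K$.

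**Remark 3** (Scope). The lower bounds concern Algorithm 1, which treats all samples alike and indexes its step sizes by the pooled count. Proposition 1 shows that they do not extend to algorithms that use the sender's identity. The hard instances depend on $K$, as is usual for worst-case bounds. Theorems 2 and 3 use initial states that vary between episodes, as allowed in [1], [2]. Theorem 1 uses fixed ones.

## IV. Example: Message Passing with 4 Agents

The experiments of [1] use the line graph A–B–C–D, whose diameter is 3. For $\gamma=1$, condition (1) holds with $(v,u,w)=(\mathrm A,\mathrm B,\mathrm C)$. For $\gamma=2$ it holds with $(\mathrm A,\mathrm B,\mathrm D)$. Our results give the following worst-case exponents of $K$ under monotone clipping, with the bonuses chosen optimally in each case. The entries $1/2$ follow from Proposition 1 and the usual bandit lower bound.

| Message life | Harmonic step size | Best single track | Best $J$ tracks |
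|---|---|---|---|
| $\gamma=0$ | $1/2$ | $1/2$ | $1/2$ |
| $\gamma=1,2$ | $1$ | $2/3$ | $1/(2-2^{-J})$ |
| $\gamma=3$ | $1/2$ | $1/2$ | $1/2$ |

For $\gamma=2$ the power graph lacks only the edge between A and D. That one missing edge changes the exponent of the harmonic step size from $1/2$ to $1$.

## V. Conclusion

Message-passing $Q$-learning does not interpolate between isolated and centralized learning. Whenever messages reach part of a connected network, a neighbor's samples can hold an outdated value in an agent's table for a constant fraction of all episodes. Larger step sizes shorten this delay but add noise, and with $J$ step sizes the best compromise has exponent $1/(2-2^{-J})$.

Our constructions give different agents different initial states. We leave open whether the harmonic step size retains $\sqrt K$ regret when all agents always start at one common state. The optimal dependence on $M$, $H$ and $A$ in Theorem 2 is also open.
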